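\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}

\title{A short proof of the universal right tail bound
for supercritical Galton--Watson processes
with bounded offspring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $Z_n$ be a Galton--Watson process with one ancestor, whose offspring law is carried by $\{0,\ldots,d\}$ and has mean $m>1$. Write $W_n=Z_n/m^n$ and $W_\infty=\lim_n W_n$. Fernley and Jacob proved that, for some absolute constants $c_1,c_2>0$,
\[
\p(W_n\ge x)\le c_1\exp\left\{-c_2\frac{m-1}{m}\frac xd\right\},
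\qquad 0\le n\le\infty,\quad x\ge0.
\]
We derive this inequality in a few lines from one elementary estimate on a single generation. The argument gives $c_1=c_2=2$. We show separately that no larger $c_2$ works for all $m$ and $d$, whatever the absolute constant $c_1$.
\end{abstract}

\section{Introduction}

Fix an integer $d\ge2$ and a random variable $\xi$ with values in $\{0,\ldots,d\}$ and mean $m>1$. Let $(Z_n)_{n\ge0}$ be the corresponding Galton--Watson process:
\[
Z_0=1,\qquad Z_n=\sum_{i=1}^{Z_{n-1}}\xi_{n,i}\quad(n\ge1),
\]
with the $\xi_{n,i}$ independent copies of $\xi$. The normalised sizes $W_n=Z_n/m^n$ form a martingale of mean $1$, and we denote by $W_\infty$ its almost sure and $L^2$ limit~\cite{AN}.

For a fixed offspring law, the right tail of $W_\infty$ is well understood. Harris~\cite{Harris} determined the growth of its moment generating function, Biggins and Bingham~\cite{BB} deduced logarithmic tail asymptotics, and Fleischmann and Wachtel~\cite[Remark~3]{FW} gave exact ones. These results concern the limit $x\to\infty$ and involve functions that depend on the whole law of $\xi$. Johnson and Pek\"oz~\cite{JP} obtained explicit exponential bounds valid for every $x$, under monotonicity assumptions that a bounded law need not satisfy. Motivated by their work on the contact process~\cite{FJcontact}, Fernley and Jacob~\cite{FJ} then found a bound in terms of $m$ and $d$ alone. Their proof organises the unusually prolific individuals into an auxiliary multitype tree, controls its size through a maximal inequality and a Poisson domination, and applies Bernstein's inequality conditionally on that tree.

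\bigskip

The purpose of this note is to obtain their result, \cite[Theorem~1.1]{FJ}, with no decomposition of the population. We write down explicit parameters $t_n$ for which $\E[e^{t_nZ_n}]$ is nonincreasing in $n$, and apply Markov's inequality.

The ingredients are classical. Generating functions have long been compared with fractional linear maps, whose iterates are explicit; see for instance Agresti~\cite{Agresti}. Closest to our argument are the tail bounds for \emph{critical} processes of Nagaev and Vakhrushev~\cite{NV75} and of Nagaev and Vakhtel~\cite{NV06}, which control the generating function of $Z_n$ at a point decreasing to $1$ with $n$. What we add is a choice of parameters for supercritical bounded offspring, under which the induction closes exactly and the required dependence on $m$ and $d$ can be read off.

\begin{theorem}\label{thm:main}
Let $d\ge2$ be an integer, and let the offspring law be carried by $\{0,\ldots,d\}$, with mean $m>1$. Then the inequality
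\begin{equation}\label{eq:main}
\p(W_n\ge x)\le c_1\exp\left\{-c_2\frac{m-1}{m}\frac xd\right\}
\end{equation}
holds with $c_1=c_2=2$, for every $n\in\{0,1,2,\ldots\}\cup\{\infty\}$ and every $x\ge0$.
\end{theorem}

\begin{remark}
The constants stated in~\cite{FJ} are $c_2=(\log3-1)/40\approx0.0025$ and $c_1=2$, with $c_1=1$ allowed when $x$ is not small. This variant also follows from Theorem~\ref{thm:main}: inequality~\eqref{eq:main} holds with $c_1=c_2=1$ for all $x\ge2$. Indeed, $p=\p(W_n\ge x)$ is then at most $1/2$ by Markov's inequality, so that $p^2\le p/2\le\exp\{-2\frac{m-1}m\frac xd\}$.
\end{remark}

The short proof loses nothing in the universal constant $c_2$. We record this as a complement, which plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Suppose that $c_1,c_2>0$ are such that \eqref{eq:main} holds with $n=\infty$ for all $x\ge0$, all $d\ge2$ and all offspring laws on $\{0,\ldots,d\}$ of mean $m>1$. Then $c_2\le2$.
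\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}

The idea is that an exponential moment of $Z_n$ with a small parameter $t$ is bounded by that of $Z_{n-1}$ with parameter $mt/(1-dt/2)$. This map is affine in the variable $1/t$, so running it backwards produces a geometric sum. Accordingly, for $n\ge0$ we set
\[
S_n=1+m+\cdots+m^n,\qquad t_n=\frac{2}{dS_n}.
\]

\begin{lemma}\label{lem:step}
For every $n\ge1$, we have $\E[e^{t_n\xi}]\le1+t_{n-1}$.
\end{lemma}

We first deduce the theorem. Conditioning on $Z_{n-1}$, and using the lemma together with $1+t\le e^t$, we get for $n\ge1$
\[
\E\big[e^{t_nZ_n}\big]
=\E\Big[\big(\E[e^{t_n\xi}]\big)^{Z_{n-1}}\Big]
\le\E\big[e^{t_{n-1}Z_{n-1}}\big].
\]
Let $\lambda=\frac{2(m-1)}{md}$. Since $S_n\le m^{n+1}/(m-1)$, we have $\lambda m^{-n}\le t_n$. Hence, for $1\le n<\infty$,
\[
\E\big[e^{\lambda W_n}\big]\le\E\big[e^{t_nZ_n}\big]\le\E\big[e^{t_1Z_1}\big]\le1+t_0=1+\frac2d\le2.
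\]
The bound $\E[e^{\lambda W_n}]\le2$ extends to $n=\infty$ by Fatou's lemma, and to $n=0$ by Jensen's inequality, as $W_0=\E[W_1]$. Markov's inequality now gives $\p(W_n\ge x)\le2e^{-\lambda x}$, which is Theorem~\ref{thm:main}.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
As in the usual proof of Bernstein's inequality, we compare the exponential series with a geometric one. For $k\ge1$ we have $\E[\xi^k]\le md^{k-1}$ and $k!\ge2^{k-1}$. Since $dt_n/2=1/S_n<1$ and $S_n-1=mS_{n-1}$, it follows that
\[
\E[e^{t_n\xi}]-1
\le mt_n\sum_{k\ge1}\Big(\frac{dt_n}{2}\Big)^{k-1}
=\frac{mt_nS_n}{S_n-1}
=\frac{2}{dS_{n-1}}
=t_{n-1}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

We test the bound on a nearly critical process. Fix integers $d,K\ge2$, put $m=1+K^{-2}$, and let $\xi$ equal $d$ with probability $m/d$ and $0$ otherwise. Write $a_k=\E[W_\infty^k]/k!$, so that $a_0=a_1=1$. Integrating the assumed tail bound gives
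\begin{equation}\label{eq:moments}
a_k\le c_1\theta^{-k}\quad(k\ge1),\qquad\text{where }\theta=c_2\frac{m-1}{md}.
\end{equation}

By the branching property, $mW_\infty$ is distributed as a sum of $\xi$ independent copies of $W_\infty$, taken independent of $\xi$. We expand the $k$-th power of this sum and keep the terms involving at most two copies. For $k\ge2$ this yields
\[
m^ka_k=\frac md\sum_{k_1+\cdots+k_d=k}a_{k_1}\cdots a_{k_d}
\ge ma_k+\frac{m(d-1)}2\sum_{j=1}^{k-1}a_ja_{k-j}.
\]
When $2\le k\le K$ we have $m^{k-1}-1\le(k-1)(m-1)m^K$, and therefore
\[
a_k\ge\frac b{k-1}\sum_{j=1}^{k-1}a_ja_{k-j},
\qquad\text{where }b=\frac{d-1}{2(m-1)m^K}\le dK^2.
\]
By induction, $a_k\ge b^{k-1}$ for $1\le k\le K$. Comparing with~\eqref{eq:moments} at $k=K$, we find $(b\theta)^K\le c_1b$, whence
\[
\frac{c_2(d-1)}{2d\,m^{K+1}}=b\theta\le(c_1dK^2)^{1/K}.
\]
As $K\to\infty$, both $m^{K+1}$ and the right-hand side tend to $1$, so $c_2\le2d/(d-1)$. Letting $d\to\infty$ gives $c_2\le2$.\qed

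\end{document}
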